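\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\OPTFD}{\mathtt{OPT}_{\mathtt{FD}}}
\newcommand{\REW}{\mathtt{REW}}
\newcommand{\REG}{\mathtt{REG}}
\newcommand{\LOSS}{\mathtt{LOSS}}
\newcommand{\LFD}{\LOSS_{\mathtt{FD}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Bandits with Knapsacks: Logarithmic Regret against\\ the Best Fixed Distribution on Every Instance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

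\begin{abstract}
Sankararaman and Slivkins obtained $O(\log T)$ regret for Bandits with Knapsacks, relative to the best fixed distribution over arms, when there is one resource besides time and a single arm is optimal. We remove both assumptions. With budgets proportional to $T$, one algorithm has $O(\log T)$ regret on every fixed instance. It allows any number of resources, ties between optimal solutions, and degenerate linear programs. The leading constant is explicit in the Lagrangian gaps. We also describe a hierarchy of instances on which the algorithm beats the benchmark by at least order $T^{1/2},T^{1/4},T^{1/8},\ldots$ Finally, we show that such a guarantee has an unavoidable price: logarithmic regret on all instances forces worst-case regret $\Omega(T/\log T)$.
\end{abstract}

\section{Introduction}

In \emph{Bandits with Knapsacks} (BwK) \cite{BKS}, an algorithm repeatedly chooses one of $K$ arms. Each choice yields a random reward and uses random amounts of $d$ resources, such as inventory, money and time. Play ends when a budget is exceeded or after $T$ rounds. A natural benchmark is $\OPTFD$, the expected total reward of the best fixed distribution over arms.

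Without resources, every instance admits $O(\log T)$ regret. For BwK, Sankararaman and Slivkins \cite{SS} prove $O(\log T)$ regret against $\OPTFD$ under two assumptions: $d=2$, counting time, and \emph{best-arm-optimality}, meaning that the linear relaxation has a unique solution and this solution uses one non-null arm. Other work trades these assumptions for non-degeneracy of the relaxation.

The general case is harder because the relaxation does not determine what to play. Two optimal solutions can have the same means and different consumption noise, and their total rewards can then differ by order $\sqrt T$. The benchmark gets to use the better one. It can also mix in $o(T)$ pulls of further arms as a safety margin. An algorithm must match all of this to within $O(\log T)$.

We fix the outcome distributions, let the budgets grow linearly in $T$, and prove three results.
\begin{enumerate}
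\item One algorithm has regret $O(\log T)$ against $\OPTFD$ on \emph{every} instance, for every $K$ and $d$ (Theorem~\ref{thm:main}(i)). The dependence on the Lagrangian gaps has the same form as in \cite{SS}.
\item Each instance has a \emph{depth} $k\in\{0,1,\ldots\}\cup\{\infty\}$. If $k$ is finite, the same algorithm exceeds $\OPTFD$ by $\Omega(T^{2^{-k-1}})$ (Theorem~\ref{thm:main}(ii)).
\item The algorithm of \cite{SS} also has $\tilde O(\sqrt T)$ worst-case regret. This property is incompatible with the first result: regret $O(\log T)$ on one particular instance implies regret $\Omega(T/\log T)$ on another (Theorem~\ref{thm:LB}).
\end{enumerate}

\xhdr{Related work.}
Near-optimal worst-case bounds for BwK are due to \cite{BKS,AD}. The paper closest to ours is \cite{SS}, from which we take the benchmark and the Lagrangian gap. It also gives $\Omega(\sqrt T)$ lower bounds as evidence that its two assumptions are needed. Those bounds use pairs of instances that change with $T$, so they do not conflict with a guarantee for each fixed instance.

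Flajolet and Jaillet \cite{FJ} obtain logarithmic regret for a single resource without a horizon, for deterministic consumption, and otherwise under non-degeneracy conditions. Li, Sun and Ye \cite{LSY} allow any $d$ if the relaxation has a unique, non-degenerate solution. Kumar and Kleinberg \cite{KK} allow replenishment under similar separation conditions. These papers compete with the value of the relaxation. That benchmark is stronger, but it cannot be matched on all instances: a single arm whose random consumption has mean exactly equal to the per-round budget already falls short by $\Theta(\sqrt T)$. Feng, Ma and Zhu \cite{FMZ} obtain constant bounds for a different objective, satisficing regret. We know of no earlier logarithmic bound that covers all instances.

Several of our ingredients have precedents. BwK is treated as a zero-sum game in \cite{ISSS}. The $\sqrt T$ loss from sampling a solution of the relaxation is noted in \cite{FJ}, and adaptive correction of consumption is used in \cite{JK,FJ,LSY,KK}. We detect exact ties by the method of Dembo and Peres \cite{DP}. Guessing an instance, verifying the guess and falling back on failure is a standard scheme in structured bandits \cite{GL,LS}.

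\xhdr{Map of the paper.}
Section~\ref{sec:prelim} restates regret in terms of a vector-valued walk. Section~\ref{sec:main} proves the upper bounds and Section~\ref{sec:LB} the lower bound. Two technical lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

Fix $K$, $d$ and $b\in(0,1]$. Every resource has budget $B=bT$; unequal linear budgets reduce to this case by rescaling. An \emph{instance} assigns to each arm $a\in[K]$ a distribution on $[0,1]^{1+d}$ that does not depend on $T$. Choosing arm $a_t$ in round $t$ reveals an independent draw $(r_t,c_t)$ from its distribution. Resource $d$ is time, and $c_{t,d}=b$ always. A null arm, with no reward and no consumption except time, may be among the arms.

Let $\tau$ be the first round in which some cumulative consumption exceeds $B$, or $T$ if that is earlier. Put $\REW=\sum_{t\le\tau}r_t$ and $\REG=\OPTFD-\E[\REW]$. The algorithm knows only $K,d,b,T$.

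\xhdr{Notation.}
Arm $a$ has mean reward $r(a)$, mean consumption vector $c(a)$, and consumption covariance $\Sigma_a$. Functions of arms extend linearly to $y\in\R_+^K$, for example $c(y)=\sum_a y_ac(a)$. We write $|z|$ for the maximum norm, $\max_J z=\max_{j\in J}z_j$, and $\max z=\max_{[d]}z$.

Throughout, $\ell=\ln T$ and $T$ is large. Asymptotic notation may depend on the instance. ``W.h.p.'' means with probability $1-O(T^{-2})$. Cumulative rewards and consumptions are $O(T)$, so the exceptional events change their expectations by $o(1)$. The letter $\zeta$ denotes a nonnegative random variable, possibly different at each occurrence, with $\Pr[\zeta>u]\le 2e^{-\Omega(u^2)}$ given the history before the step under discussion. It has bounded moments and is $O(\sqrt\ell)$ w.h.p.

\xhdr{Linear relaxation.}
Let
\[ v=\max\{r(x):\ x\in\R_+^K,\ c(x)\le b\one\}. \]
Let $F$ be the polytope of optimal solutions and $A^*$ the union of their supports. If $v=0$ then all rewards vanish, so assume $v>0$. The set of optimal dual solutions is
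\[ \Lambda=\{\lambda\in\R^d_+:\ \lambda\cdot c(a)\ge r(a)\ \forall a,\ \ \|\lambda\|_1=v/b\}. \]
The \emph{Lagrangian gap} \cite{SS} of arm $a$ is $G_\lambda(a)=\lambda\cdot c(a)-r(a)$. Put $\bar G(a)=\max_{\lambda\in\Lambda}G_\lambda(a)$.

\xhdr{Loss.}
Let $\kappa=b/v$ and define
\[ w_t=c_t-\kappa\, r(a_t)\one,\qquad W_t=\sum_{s\le t}w_s,\qquad m(a)=c(a)-\kappa\, r(a)\one . \]
Differences between coordinates of $W_t$ are observable. The largest cumulative consumption at time $\tau$ lies in $[B,B+1]$. By optional stopping,
\[ \LOSS:=\E[\max W_\tau]=\kappa\,(vT-\E[\REW])+O(1). \]
Let $\LFD$ be the infimum of $\LOSS$ over fixed distributions. Then
\begin{equation}\label{eq:reg}
\REG=(\LOSS-\LFD)/\kappa+O(1).
\end{equation}
The set $P=\kappa\Lambda$ consists of the probability vectors $p$ with $p\cdot m(a)\ge0$ for all $a$. For $p=\kappa\lambda$ we have $p\cdot m(a)=\kappa G_\lambda(a)$.

\xhdr{Standard tools.}
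Besides the Azuma--Hoeffding and Berry--Esseen inequalities, we use the following.
\begin{itemize}
\item \emph{Hoffman's bound} \cite{Hof}. The distance from a point to the solution set of a feasible system of linear inequalities is at most a constant times its largest violation. The constant depends only on the coefficient matrix.
\item \emph{Tucker's theorem} \cite{Tuc}. For any real matrix $M$ there are $y,p\ge0$ with $My\le0$, $M^\top p\ge0$, $p-My>0$ and $y+M^\top p>0$.
\item \emph{Gaussian coupling} \cite[Theorem 1]{EMZ}. A sum of $n$ i.i.d.\ centered vectors in $\R^d$, each of Euclidean norm at most $\beta$, can be coupled with a centered Gaussian of the same covariance at root-mean-square distance at most $\beta\sqrt{d(32+2\log_2n)}$.
\end{itemize}

For $S\subseteq[K]$ and $J\subseteq[d]$, consider the cone
\[ Y(S,J)=\{y\in\R_+^K:\ \supp y\subseteq S,\ \ m_j(y)\le0\ \forall j\in J\}. \]
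Let $A(S,J)$ be the union of the supports of its elements. Let $I(S,J)$ be the set of $j\in J$ such that $m_j$ vanishes on the whole cone.

\begin{claim}\label{cl:cones}
(a) If $p\in P$ is supported in $J$, then $\supp p\subseteq I(S,J)$, and $p\cdot m(a)=0$ for all $a\in A(S,J)$.

(b) If $I(S,J)\neq\emptyset$, some probability vector $p$ with support $I(S,J)$ has $p\cdot m(a)\ge0$ for all $a\in S$.

(c) $A([K],[d])=A^*$, and $J^*:=I([K],[d])$ is the set of resources that bind at every $x\in F$.
\end{claim}
\begin{proof}
For $y\in Y(S,J)$ we have $0\le\sum_ay_a\,p\cdot m(a)=\sum_jp_jm_j(y)\le0$. So every term vanishes, which gives (a). For (b), apply Tucker's theorem to $(m_j(a))_{j\in J,a\in S}$. The resulting $p$ is positive on $I(S,J)$, and it is zero elsewhere by the same computation. For (c), note that $F=\{x\in Y([K],[d]):r(x)=v\}$. Adding a point of $F$ to any element of this cone gives a positive multiple of a point of $F$.
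\end{proof}

\section{Logarithmic regret bounds}\label{sec:main}

Our bound is stated in terms of
\[ \Psi=\min_{\lambda\in\Lambda}\ \sum_{a\notin A^*}\frac{\bar G(a)}{G_\lambda(a)^2}. \]
This quantity is finite, since by strict complementarity some $\lambda\in\Lambda$ has $G_\lambda(a)>0$ for all $a\notin A^*$.

\begin{theorem}\label{thm:main}
For all $K,d,b$ there is an algorithm with the following guarantees on every instance with $v>0$.
\begin{itemize}
\item[(i)] $\REG\le 5\,(1+v/b)^2\,\Psi\,\ln T+o(\ln T)$.
\item[(ii)] If the instance has finite depth $k$ (Definition~\ref{def:depth}), then $\REG\le-\Omega(T^{2^{-k-1}})$.
\end{itemize}
\end{theorem}

Since $\bar G(a)\le v/b$, we have $\Psi\le(v/b)\sum_{a\notin A^*}G_\lambda(a)^{-2}$ for every $\lambda\in\Lambda$. If the dual solution is unique, then $\Psi=\sum_{a\notin A^*}G_\lambda(a)^{-1}$. Up to the factor $(1+v/b)^2$, these are the rates in the two parts of the main theorem of \cite{SS}. The order $\ln T$ cannot be improved, even without resources \cite{LR}.

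The proof compares the algorithm and the benchmark with a common quantity $\varphi\sqrt T$. Sections~\ref{sec:depth} and~\ref{sec:FD} define $\varphi$ and bound the benchmark's loss from below. Sections~\ref{sec:sub} and~\ref{sec:exploit} bound the algorithm's loss once the structure of the instance is known. Section~\ref{sec:explore} learns enough of that structure at logarithmic cost.

\subsection{The depth of an instance}\label{sec:depth}

Let $\Gamma_a=\Sigma_a+m(a)m(a)^\top$, the second moment of $w_t$ under arm $a$. For $y\in\R_+^K$, let $Z(y)$ be a centered Gaussian with covariance $\sum_ay_a\Gamma_a$. Define
\[ h(z)=\max_{p\in P}p\cdot z,\qquad f(y)=\E\,h(Z(y)),\qquad \varphi=\min_{x\in F}f(x). \]
By Claim~\ref{cl:cones}, $h(z)\le\max_{J^*}z$. The function $f$ is continuous and satisfies $f(ty)=\sqrt t f(y)$. By Jensen's inequality it is nonnegative and nondecreasing in each coordinate. It need not be Lipschitz, but the following one-sided bound holds. The proof uses the description of blocking polyhedra \cite{Ful}.

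\begin{claim}\label{cl:stable}
$f(y)\ge\varphi-O(\dist(y,F))$ for all $y\in\R_+^K$.
\end{claim}
\begin{proof}
The polyhedron $F+\R_+^K$ is upward closed. Hence it equals $\{y\ge0:\alpha_i\cdot y\ge1\ \forall i\}$ for finitely many $\alpha_i\ge0$. We have $\alpha_i\cdot y\ge1-\delta$ for all $i$, where $\delta=O(\dist(y,F))$. If $\delta<1$, then $y/(1-\delta)$ dominates a point of $F$, so $f(y)\ge\sqrt{1-\delta}\,\varphi\ge(1-\delta)\varphi$. If $\delta\ge1$, use $f\ge0$.
\end{proof}

Call $S\subseteq[K]$ \emph{admissible} if it is the support of a minimizer of $f$ over $F$. Fix such an $S$, and let $L$ be the sum of the ranges of $\Gamma_a$ over $a\in S$. This subspace is the support of $Z(x)$ whenever $\supp x=S$. For $a\in S$ it contains $m(a)$, and it almost surely contains $w_t$ when $a_t=a$.

Arm $a$ \emph{separates} resources $j,j'$ if $\Gamma_a(e_j-e_{j'})\ne0$, that is, if it consumes different amounts of them with positive probability. Two resources are \emph{twins} if no arm in $S$ separates them. Equivalently, $z_j=z_{j'}$ on $L$. A class $Q$ of twins is \emph{leading} if $\arg\max_{j\in J^*}z_j=Q\cap J^*$ for some $z\in L$. Let $H$ be the union of the leading classes. On a dense subset of $L$, only twins have equal coordinates. By continuity,
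\begin{equation}\label{eq:H}
\max\nolimits_Hz=\max\nolimits_{J^*}z\qquad\text{for all }z\in L .
\end{equation}

Starting from $S_0=[K]$, define
\[ I_i=I(S_i,H),\qquad J_i=I(S_i,[d]),\qquad S_{i+1}=\{a:\ a\text{ separates no twins in }I_i\}. \]
By induction, the sets $S_i$ decrease and contain $S$, while $I_i$ and $J_i$ increase. All three sequences are constant from $i=K$ on. Also $I_i\subseteq J_i$ and $J_0=J^*$. Informally, $J_i$ consists of the resources for which the arms in $S_i$ cannot create a safety margin.

\begin{definition}\label{def:depth}
The \emph{depth} $k(S)$ is the least $i\ge0$ such that $\max_{J_i}z\ne h(z)$ for some $z\in L$. It is $\infty$ if there is no such $i$. The depth $k^*$ of the instance is the largest depth of an admissible set.
\end{definition}

For example, let $d=3$ and $b=1/2$, and take two arms with reward $1/2$. Arm 1 consumes exactly $1/2$ of resource 1 and a Bernoulli$(1/2)$ amount of resource 2. Arm 2 consumes a Bernoulli$(1/2)$ amount of resource 1 and none of resource 2. Then $S=S_1=\{1\}$, $H=I_0=J_0=\{1,3\}$ and $J_1=\{1,2,3\}$, so the depth is 1. A safety margin for resource 2 requires arm 2, whose noise separates resource 1 from time.

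Positive depth has two consequences. Suppose $k(S)\ge1$, so that $h=\max_{J^*}$ on $L$. First, for each leading class $Q$, evaluating this identity at a point $z$ that witnesses $Q$ gives some $p_Q\in P$ supported in $Q$. By Claim~\ref{cl:cones}(a),
\begin{equation}\label{eq:pQ}
\supp p_Q\subseteq Q\cap I_0,\qquad p_Q\cdot m(a)=0\quad\text{for all }a\in\cA:=A([K],H).
\end{equation}
Note that $\cA$ contains $A^*$, every $A(S_i,H)$ and every $A(S_i,[d])$. Second,
\begin{equation}\label{eq:phibar}
\varphi=\bar\varphi:=\min_{x\in F}\E\max\nolimits_{J^*}Z(x).
\end{equation}

\subsection{The loss of a fixed distribution}\label{sec:FD}

\begin{lemma}\label{lem:FD}
The difference $\LFD-\varphi\sqrt T$ is always at least $-O(\sqrt\ell)$. It is at least $\Omega(\sqrt T)$ if $k^*=0$, and at least $\omega(T^{2^{-k^*-1}})$ if $1\le k^*<\infty$.
\end{lemma}

We first pass to a Gaussian model. Let $\Phi(n)=\E\max(m(n)+Z(n))$. The next lemma is proved in Appendix~\ref{app:gauss}.

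\begin{lemma}\label{lem:gauss}
For each fixed distribution there is $n\in\R_+^K$ such that $B-O(\sqrt{T\ell})\le\max c(n)\le B$ and the distribution has $\LOSS\ge\Phi(n)-O(\sqrt\ell)$. The constants do not depend on the distribution.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:FD}]
For each $T$, take a distribution with loss at most $\LFD+1$. Let $n$ be its vector from Lemma~\ref{lem:gauss}, and put $\mu=m(n)$ and $\delta=\Phi(n)-\varphi\sqrt T$. It suffices to show that every sequence of horizons has a subsequence along which $\delta$ obeys the stated bounds. So we pass to subsequences freely. If $\delta=\Omega(\sqrt T)$ we are done, so assume $\delta\le o(\sqrt T)$.

By Jensen's inequality, $\max\mu\le\Phi(n)=O(\sqrt T)$. Thus $\kappa r(n)=\max c(n)-\max\mu\ge B-O(\sqrt{T\ell})$. Hoffman's bound gives $\dist(n/T,F)=O(\sqrt{\ell/T})$, and we may assume $n/T\to x\in F$. Since $p\cdot\mu\ge0$ for $p\in P$, Claim~\ref{cl:stable} gives
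\[ \Phi(n)\ge\sqrt T f(n/T)\ge\varphi\sqrt T-O(\sqrt\ell). \]
This is the first bound. It also shows that $f(x)=\varphi$. So $S=\supp x$ is admissible, and $k:=k(S)\le k^*$. Let $N_i=\sum_{a\notin S_i}n_a$. Then $N_0=0$, and $N_i=o(T)$ for all $i$.

\xhdr{Step 1: $k\ge1$, and if $k$ is finite then $N_k/\sqrt T\to\infty$.}
Suppose $N_i=O(\sqrt T)$ along a subsequence. Claim~\ref{cl:cones}(b) gives a probability vector $p$ with support $J_i$ and $p\cdot\mu\ge-O(N_i)$. Together with $\max\mu=O(\sqrt T)$, this shows that $\mu/\sqrt T$ is bounded on $J_i$. Let it converge there to $u$.

Every $p\in P$ is supported in $J_i$ and has $p\cdot u\ge0$. Hence $\max_{J_i}(u+z)\ge h(z)$ for all $z$. On the other hand,
\[ \E\max\nolimits_{J_i}(u+Z(x))\le\lim\Phi(n)/\sqrt T=\varphi=\E\,h(Z(x)). \]
So $\max_{J_i}(u+z)=h(z)$ on the support $L$ of $Z(x)$. Replace $z$ by $tz$ and let $t\to\infty$ to get $\max_{J_i}z=h(z)$ on $L$. Thus $i\ne k$. This proves both assertions, the first because $N_0=0$.

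In particular the present case cannot occur when $k^*=0$, which proves the second bound. From now on let $1\le k\le k^*<\infty$, and put $E=|\delta|+\sqrt\ell$.

\xhdr{Step 2: $\sqrt{N_{i+1}}=O(E+N_i)$ for each $i$.}
Let $n'$ be the restriction of $n$ to $S_{i+1}$. Write $Z(n)=Z'+Z''$, where $Z'=Z(n')$ and $Z''=Z(n-n')$ are independent. For a leading class $Q$, put
\[ t_Q=\E\max\nolimits_{Q\cap I_i}(\mu+Z''),\qquad t=\max_Qt_Q . \]
By \eqref{eq:pQ}, $t_Q\ge p_Q\cdot\mu\ge0$.

We first bound $t$ from above. Testing against a maximizer in $h(Z')$ shows that, always,
\[ \E[\max(\mu+Z(n))\mid Z']\ge h(Z'). \]
Fix $Q$ with $t_Q=t$, and let $z\in L$ witness that $Q$ is leading. Since $h(z)=\max_{J^*}z$, every vertex of $P$ that attains $h(z)$ is supported in $Q$, hence in $Q\cap I_0$. So $h$ is attained by such vertices throughout a neighborhood of $z$. Now $Z'/\sqrt T$ converges in law to $Z(x)$, so it falls in this neighborhood with probability $\Omega(1)$.

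By the definition of $S_{i+1}$, the vector $Z'$ is constant on $Q\cap I_i$. On the event just described, that constant is $h(Z')$, so the conditional expectation above is at least $h(Z')+t$. Therefore $\Phi(n)\ge f(n')+\Omega(t)$. Claim~\ref{cl:stable} gives $f(n')\ge\varphi\sqrt T-O(\sqrt\ell+N_{i+1}/\sqrt T)$, and so
\begin{equation}\label{eq:t-up}
t=O(E+N_{i+1}/\sqrt T).
\end{equation}

Next we bound $t$ from below. Jensen's inequality gives $\mu_j\le t$ on $I_i$. Claim~\ref{cl:cones}(b) gives a probability vector $p$ with support $I_i$ and $p\cdot\mu\ge-O(N_i)$. Hence $\mu_j\ge-O(t+N_i)$ on $I_i$.

If $N_{i+1}>0$, some arm $a\notin S_{i+1}$ has $n_a\ge N_{i+1}/K$. It separates two twins $j,j'\in I_i$. So $Z''_j-Z''_{j'}$ has variance $\Omega(N_{i+1})$, and $\E\max(Z''_j,Z''_{j'})=\Omega(\sqrt{N_{i+1}})$. It follows that
\[ t\ge\Omega(\sqrt{N_{i+1}})-O(t+N_i). \]
Combine this with \eqref{eq:t-up} and use $N_{i+1}/\sqrt T=o(\sqrt{N_{i+1}})$. This completes Step 2.

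Since $N_0=0$ and $E\ge1$, induction gives $N_k=O(E^{2^k})$. By Step 1, $E=\omega(T^{2^{-k-1}})$. The third bound follows because $\delta\ge-O(\sqrt\ell)$ and $k\le k^*$.
\end{proof}

\subsection{Subroutines}\label{sec:sub}

All objects in Section~\ref{sec:depth} depend only on the \emph{parameter} $\theta=(r(a),c(a),\Sigma_a)_{a\in[K]}$. They make sense whenever the means lie in $[0,1]$, $c_d(a)=b$, and each $\Sigma_a$ is positive semidefinite with entries in $[-1,1]$. This is our parameter space. A parameter with $v=0$ is declared to have no admissible sets.

We write $c_{\theta'}$ and $m_{\theta'}$ for quantities computed from a parameter $\theta'$, and $\theta_A$ for the restriction of $\theta$ to the arms in $A$. The value $v$ is the maximum of $b\,r(X)/\max c(X)$ over distributions $X$, and the denominator is at least $b$. So $v$ is Lipschitz in the parameter, and $m$ is locally Lipschitz where $v>0$.

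The next lemma is proved in Appendix~\ref{app:cells}.

\begin{lemma}\label{lem:cells}
The parameter space has a finite partition into \emph{cells}, each a countable union of compact sets. On each cell either $v\equiv0$, or $v>0$ and the following hold.
\begin{itemize}
\item[(a)] The sets $A(S,J)$ and $I(S,J)$ are constant. So is the family of admissible sets, together with their twin classes, leading classes, sets $S_i$ and depths.
\item[(b)] The following can be selected continuously in $\theta$:
\begin{itemize}
\item the vertices of $\Lambda$, and a minimizer $\lambda(\theta)$ in the definition of $\Psi$;
\item for each admissible $S$, a minimizer $x^S(\theta)$ of $f$ over $F$ with support $S$;
\item for each pair $(S,J)$, a vector $y^{S,J}(\theta)\in Y(S,J)$ with support $A(S,J)$ and with $m_j(y^{S,J}(\theta))\le-1$ for all $j\in J\setminus I(S,J)$.
\end{itemize}
\item[(c)] If $k(S)\ge1$, then $|x^S(\theta')-x^S(\theta)|=O(|\theta'_S-\theta_S|)$ as $\theta'\to\theta$ within the cell.
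\end{itemize}
\end{lemma}

We use three subroutines. All choices and ties in them are resolved by fixed measurable rules.

\xhdr{Identify.}
Fix a list $\Theta_1,\Theta_2,\ldots$ of compact sets that covers the parameter space, each contained in one cell. $\mathtt{Identify}(n,\eta)$ pulls every arm $\lceil n\rceil$ times and computes the empirical parameter $\hat\theta$ from these pulls. It returns the first nonempty set of the form $\{\theta'\in\Theta_i:|\theta'-\hat\theta|\le\eta\}$. Call the output \emph{correct} if it contains $\theta$. A correct output lies in the cell of $\theta$ and within $2\eta$ of $\theta$.

Consider the first $\Theta_i$ that contains $\theta$. The finitely many earlier sets are at positive distance from $\theta$. So for small $\eta$, the output is correct whenever $|\hat\theta-\theta|\le\eta$. By Hoeffding's inequality:
\begin{itemize}
\item the \emph{short} call $\mathtt{Identify}(\ell^{0.9},\ell^{-0.4})$ is correct with probability $1-e^{-\Omega(\ell^{0.1})}$;
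\item the \emph{long} call $\mathtt{Identify}(\ell^{1.1},\ell^{-0.04})$ is correct w.h.p.
\end{itemize}

\xhdr{Execute.}
Let $\Theta'$ be the output of a long call, and fix $\theta'\in\Theta'$. Let $y(\cdot)$ be one of the selections $x^S$ or $y^{S,J}$, with nonempty support $A$. The call $\mathtt{Execute}(y,g)$ has two halves. It first pulls each $a\in A$ exactly $\lceil g\,y_a(\theta')/2\rceil$ times. It then picks $\theta''\in\Theta'$ whose restriction to $A$ is closest to the empirical parameter of these pulls. Finally, it brings the number of pulls of each $a\in A$ in this call up to $\lceil g\,y_a(\theta'')\rceil$.

\begin{claim}\label{cl:exec}
Suppose $\Theta'$ is correct and $g\ge\ell$. Then each half pulls each $a\in A$ a total of $\Theta(g)$ times, and $|\theta''_A-\theta_A|\le\zeta/\sqrt g$. The total consumption of the call is within $\zeta\sqrt g$ of $g\,c_{\theta''}(y(\theta''))$.
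\end{claim}
\begin{proof}
By continuity, $y(\cdot)=y(\theta)+o(1)$ on $\Theta'$, which gives the counts. The empirical parameter on $A$ has error $\zeta/\sqrt g$. Since $\theta\in\Theta'$, the error of $\theta''_A$ is at most twice as large. By Azuma--Hoeffding, the consumption is within $\zeta\sqrt g$ of $g\,c(y(\theta''))$. Replacing $c$ by $c_{\theta''}$ costs another $\zeta\sqrt g$.
\end{proof}

\xhdr{Trim.}
Given a parameter $\theta'$, the call $\mathtt{Trim}(z,J,\eps,N)$ minimizes
\[ \max\nolimits_J(z+m_{\theta'}(y))+\eps\|y\|_1\qquad\text{over }y\in\R_+^K,\ \|y\|_1\le N, \]
and pulls each arm $\lfloor y_a\rfloor$ times. It only needs the differences between coordinates of $z$.

\begin{claim}\label{cl:trim}
Suppose $|m_{\theta'}(a)-m(a)|\le\eps/2$ for all $a$, and some $p\in P$ is supported in $J$. Let $u$ be the maximum of $p\cdot z$ over such $p$, and suppose $D:=\max_Jz-u=o(N)$. Then the call takes $O(D)$ rounds. If $z'$ is $z$ plus the change in $W$ during the call, then
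\[ \max\nolimits_Jz'\le u+O(\eps D)+\zeta\sqrt{D+1}. \]
\end{claim}
\begin{proof}
By LP duality, $u=\min_{y\ge0}\max_J(z+m(y))$. Hoffman's bound, applied at $y=0$, gives a minimizer $y^\circ$ with $\|y^\circ\|_1=O(D)$. Comparing the chosen $y$ with $y^\circ$,
\[ \max\nolimits_J(z+m(y))+\tfrac\eps2\|y\|_1\le u+\tfrac{3\eps}2\|y^\circ\|_1 . \]
The first term is at least $u$, so $\|y\|_1\le3\|y^\circ\|_1$. Now apply Azuma--Hoeffding to the pulls.
\end{proof}

\subsection{Exploitation}\label{sec:exploit}

The routine $\mathtt{Exploit}(\Theta',S)$ takes the output of a long call and a set $S$ that is admissible on its cell. Let $k=k(S)$, and let $V$ denote the change in $W$ since the routine began.

\begin{itemize}
\item \emph{Stage 1.} Run $\mathtt{Execute}(x^S,\ T-\sqrt T\ell^{3/4})$. Let $\tilde x=x^S(\theta'')$ for the $\theta''$ chosen in this call, and let $V^1$ be the resulting value of $V$.
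\item \emph{Stage 2, if $k=0$.} Run $\mathtt{Trim}(V,[d],\ell^{-0.02},T)$ with a parameter from $\Theta'$.
\item \emph{Stage 2, if $k\ge1$.} Pick a leading class $Q$ that attains $\max_HV^1$, and a resource $j_0\in Q\cap I_0$. For $s=1,\ldots,k$, make \emph{push} number $s$:
\[
\begin{array}{lll}
\mathtt{Execute}(y^{S_{k-1},[d]},\,g_1),& g_1=T^{1/2}+\max V-V_{j_0},&\text{if }s=1,\\[2pt]
\mathtt{Execute}(y^{S_{k-s},H},\,g_s),& g_s=T^{2^{-s}}+\max_QV-V_{j_0},&\text{if }s\ge2.
\end{array}
\]
Here $V$ is evaluated just before the push. If $k=\infty$, make only pushes 1 and 2, with $S_K$ in place of $S_{k-s}$.
\item \emph{Stage 3.} Sample arms independently from $\tilde x/\|\tilde x\|_1$ until play stops.
\end{itemize}

Each push corrects the noise left by the previous step. Later pushes are shorter, so they can afford noisier arms.

\begin{lemma}\label{lem:exploit}
Suppose $\mathtt{Exploit}(\Theta',S)$ starts after $O(\ell^2)$ rounds, with $W=U$, and $\Theta'$ is correct. Conditionally on the past, and uniformly in it,
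\[
\E[\max W_\tau]\le\varphi\sqrt T+(\max\nolimits_HU)_+ +
\begin{cases}
o(\sqrt T)&\text{if }k=0,\\
O(T^{2^{-k-1}})&\text{if }1\le k<\infty,\\
O(\ell^{3/4})&\text{if }k=\infty.
\end{cases}
\]
\end{lemma}

\begin{proof}
For the analysis, let Stages 1 and 2 finish even if a budget is exceeded. Evaluate final quantities at the later of $\tau$ and the end of Stage 2. This is a stopping time of size $O(T)$. We first check that it equals $\tau$ w.h.p.

\xhdr{Timing.}
We have $c_{\theta''}(\tilde x)\le b\one$, with equality on $J^*$. By Claim~\ref{cl:exec}, Stage 1 consumes at most $B-b\sqrt T\ell^{3/4}+\zeta\sqrt T$ of each resource, and at least $B-b\sqrt T\ell^{3/4}-\zeta\sqrt T$ of each resource in $J^*$. In particular,
\begin{equation}\label{eq:spread}
\max V^1-\min_{j\in J^*}V^1_j\le\zeta\sqrt T .
\end{equation}
Stage 2 takes $O(\sqrt{T\ell})$ rounds w.h.p. For $k=0$ this follows from \eqref{eq:spread} and Claim~\ref{cl:trim}. For $k\ge1$ it follows from \eqref{eq:spread} and \eqref{eq:g} below. So w.h.p.\ Stage 2 ends before $\tau$. Each resource in $J^*$ then has $O(\sqrt T\ell^{3/4})$ units left, and Stage 3 consumes it at mean rate at least $b/2$. Hence Stage 3 lasts $O(\rho^2)$ rounds w.h.p., where
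\[ \rho=T^{1/4}\ell^{3/8}. \]

For $p\in P$ we have $p\cdot m(\tilde x)=0$, because $S\subseteq A^*$. Thus $m_j(\tilde x)=c_j(\tilde x)-p\cdot c(\tilde x)\le\zeta/\sqrt T$ for every $j$. Also $\|\tilde x\|_1\ge v/2$. Therefore:
\begin{itemize}
\item[$(*)$] W.h.p., Stage 3 raises each $V_j$, and each $V_j-p\cdot V$, by at most $O(\ell^{5/4})$ plus the maximum of a martingale with $O(\rho^2)$ bounded increments.
\end{itemize}

\xhdr{Stage 1.}
Let $x=x^S(\theta)$ and $g=T-\sqrt T\ell^{3/4}$. Adding multiples of $m(a)$, $a\in S$, to the argument of $h$ does not change its value. So when computing $h(V^1)$ we may center all increments, and we may use $\Sigma_a$ in place of $\Gamma_a$ in $f(x)$.

Condition on the first half of the call. By the Gaussian coupling, we can replace each arm's sum in the second half by a Gaussian, at cost $O(\sqrt\ell)$. Rescale these Gaussians so that the total count of arm $a$ becomes $gx_a$. The second-half counts are $\Theta(T)$, so this costs $O(\sqrt T|\tilde x-x|+1)$. The Gaussians are now independent of the first half, which we replace by Gaussians in turn. Since $f(gx)\le\varphi\sqrt T$,
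\begin{equation}\label{eq:stage1}
\E\,h(V^1)\le\varphi\sqrt T+O(\sqrt\ell+\sqrt T\,\E|\tilde x-x|).
\end{equation}
The error is $o(\sqrt T)$ by continuity of $x^S$. If $k\ge1$, it is $O(\sqrt\ell)$ by Lemma~\ref{lem:cells}(c) and Claim~\ref{cl:exec}.

\xhdr{Depth zero.}
Claim~\ref{cl:trim} applies w.h.p., with $u=h(V^1)$ and $D\le\zeta\sqrt T$. So after Stage 2, $\E\max V\le\E\,h(V^1)+o(\sqrt T)$. The lemma follows from \eqref{eq:stage1}, $(*)$ and $|U|=O(\ell^2)$.

\xhdr{Positive depth.}
Let $p=p_Q$. Let $\bar J=J_{k-1}$, or $\bar J=J_K$ if $k=\infty$. Since $V^1\in L$, Definition~\ref{def:depth} and \eqref{eq:H} give
\begin{equation}\label{eq:lead}
p\cdot V^1=V^1_{j_0}=h(V^1)=\max\nolimits_{\bar J}V^1 .
\end{equation}
All later pulls are in $\cA$, so $p\cdot V$ is a martingale after Stage 1, by \eqref{eq:pQ}. Its final expectation is therefore at most $\varphi\sqrt T+O(\sqrt\ell)$. At the end,
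\begin{equation}\label{eq:split}
\max W-p\cdot V\le(\max\nolimits_HU)_+ +(\max\nolimits_QV-p\cdot V)+\sum_{j\notin Q}(U_j+V_j-p\cdot V)_+ .
\end{equation}
It remains to bound the last two terms.

Consider a push of size $g$ for a pair $(S',J)$, and put $I=I(S',J)$. Then $I\supseteq I_0$, so $I$ contains $j_0$ and $\supp p$. By Claim~\ref{cl:exec}, the change in $V_j-V_{j_0}$ during the push is
\begin{equation}\label{eq:push}
\text{at most $\zeta\sqrt g$ in absolute value if }j\in I,\qquad
\text{at most $-g+\zeta\sqrt g$ if }j\in J\setminus I .
\end{equation}

\xhdr{Resources in $Q$.}
Just before each push, $V$ is constant on $Q\cap I$. For push 1 this holds because $V^1\in L$. For a later push with $I=I_i$, it holds because all arms used so far in the routine belong to $S_{i+1}$. By \eqref{eq:push} and the choice of $g_s$, after push $s$ we have
\begin{equation}\label{eq:inQ}
|V_j-V_{j_0}|\le\zeta\sqrt{g_s}\ \text{ on }Q\cap I,\qquad
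V_j-V_{j_0}\le-T^{2^{-s}}+\zeta\sqrt{g_s}\ \text{ on }Q\setminus I .
\end{equation}
Together with \eqref{eq:spread}, this gives
\begin{equation}\label{eq:g}
g_1\le\zeta\sqrt T,\qquad g_{s+1}\le T^{2^{-s-1}}+\zeta\sqrt{g_s}.
\end{equation}
So $g_s/T^{2^{-s}}$ has bounded moments and is $O(\ell)$ w.h.p. Stage 3 does not change differences within $Q$.

If $k$ is finite, \eqref{eq:inQ} with $s=k$ gives $\E[\max_QV-p\cdot V]=O(T^{2^{-k-1}})$. If $k=\infty$, both pushes use arms in $S_K=S_{K+1}$, so $V$ stays constant on $Q\cap I_K$. By \eqref{eq:inQ} with $s=2$, the other coordinates in $Q$ are lower w.h.p. In that event $\max_QV-p\cdot V=0$.

\xhdr{Resources outside $Q$.}
If $j\notin\bar J$, then $V_j-p\cdot V\le-\sqrt T+\zeta\sqrt{g_1}$ after push 1. By \eqref{eq:g} and $(*)$, it later rises by at most $T^{1/3}$ w.h.p. So its term in \eqref{eq:split} vanishes w.h.p.

Now let $j\in\bar J\setminus Q$, and put $\Delta=V^1_{j_0}-V^1_j$. By \eqref{eq:lead}, $\Delta\ge0$. For $a\in S$ we have $\pm m(a)\in L$ and $h(\pm m(a))=0$. Since $\max_{\bar J}=h$ on $L$, the vector $m(a)$ vanishes on $\bar J$. Some $a\in S$ separates $j$ from $j_0$. Its contribution to $\Delta$ per pull has mean zero and is not identically zero, so it has positive variance. Apply Berry--Esseen to its $\Theta(T)$ pulls in the second half of Stage 1, conditionally on the other pulls of that stage. This gives
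\begin{equation}\label{eq:anti}
\Pr[\Delta\le u]=O((u+1)/\sqrt T)\qquad\text{for all }u\ge0 .
\end{equation}

Condition on an outcome of Stage 1 in which its variables $\zeta$ are $O(\sqrt\ell)$. Then $\sqrt{g_1}=O(\rho)$. Push 1 raises $V_j-p\cdot V$ by at most $\zeta\sqrt{g_1}$, by \eqref{eq:push}. Each later push raises it by $O(g_s)$. Using \eqref{eq:g}, $(*)$ and $|U|=O(\ell^2)$, w.h.p.\ the final value of $U_j+V_j-p\cdot V$ is at most $\xi-\Delta$, where $\xi\ge0$ has conditional third moment $O(\rho^3)$.

Since $(\xi-\Delta)_+\le\min(\xi,\xi^3/\Delta^2)$, the term for $j$ has expectation at most $o(1)$ plus
\[ O(\rho)\,\E\min(1,\rho^2/\Delta^2)=O(\rho)\int_0^1\Pr[\Delta\le\rho/\sqrt u]\,du=O(\rho^2/\sqrt T)=O(\ell^{3/4}), \]
by \eqref{eq:anti}. Substituting these bounds into \eqref{eq:split} completes the proof.
\end{proof}

\subsection{Exploration: proof of Theorem~\ref{thm:main}}\label{sec:explore}

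A long call on all arms costs $O(\ell^{1.1})$. Lemma~\ref{lem:FD} shows that this is affordable when $k^*$ is finite. When $k^*=\infty$, we make the long call only on the arms in $\cA$, whose effect can be undone, and merely verify that the other arms are not optimal. The algorithm is as follows.

\begin{enumerate}
\item \emph{Guess.} Make a short call and pick $\theta_1$ in its output. If $\theta_1$ has no admissible set of infinite depth, go to Step 4. Otherwise pick such a set $S$, and compute $H$ and $\cA$ from $\theta_1$ and $S$.
\item \emph{Verify.} Make a long call on the sub-instance with arm set $\cA$, using its own parameter space. Let $\Theta'$ be the output. Pull each $a\notin\cA$ another
\[ n_a=\big\lceil\min\{\ell^{1.1},\ 5(1+v/b)^2\,\ell/G_\lambda(a)^2\}\big\rceil \]
times, where $v$, $G$ and $\lambda=\lambda(\theta_1)$ are computed from $\theta_1$. Call a parameter $\tilde\theta$ \emph{plausible} if $\tilde\theta_{\cA}\in\Theta'$ and, for each $a\notin\cA$, its means are within $\sqrt{\ell/n_a}$ of the averages of these $n_a$ pulls. Check that
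\begin{itemize}
\item[(a)] $S$ is admissible with infinite depth on the cell of $\Theta'$, and
\item[(b)] $A^*(\tilde\theta)\subseteq\cA$ for every plausible $\tilde\theta$.
\end{itemize}
If either check fails, go to Step 4.
\item \emph{Commit.} Run $\mathtt{Trim}(W,H,\ell^{-0.2},\ell^2)$ on all arms with parameter $\theta_1$. Then run $\mathtt{Exploit}(\Theta',S)$ on the sub-instance until play stops.
\item \emph{Fall back.} Make a long call on all arms. Run $\mathtt{Exploit}$ with its output and an admissible set of largest depth. If there is no admissible set, play arbitrarily.
\end{enumerate}

In every case, $\mathtt{Exploit}$ starts after $O(\ell^2)$ rounds. Condition on Step 1. There are finitely many possible pairs $(S,\cA)$, so the estimates below are uniform in its outcome. W.h.p.\ every long call is correct and, if Step 2 is reached, the true $\theta$ is plausible. We work on this event.

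\xhdr{Step 3 is safe after any guess.}
If both checks pass, then $A^*\subseteq\cA$. So the sub-instance has the same $v$, $F$, $J^*$ and $\bar\varphi$ as the full instance, and the same walk $W$. By check (a) and \eqref{eq:phibar}, its value of $\varphi$ is $\bar\varphi$. Lemma~\ref{lem:exploit} does not depend on which arms were used before the routine began. So it bounds the conditional loss by
\begin{equation}\label{eq:commit}
\bar\varphi\sqrt T+O(\ell^2).
\end{equation}

\xhdr{Finite depth.}
Suppose $k^*=0$. A correct guess leads to Step 4, with loss at most $\varphi\sqrt T+o(\sqrt T)$. An incorrect guess has probability $o(1)$ and conditional loss $O(\sqrt T)$.

Suppose $1\le k^*<\infty$. Then $\bar\varphi=\varphi$, so both Step 3 and Step 4 give loss at most $\varphi\sqrt T+O(T^{2^{-k^*-1}})$.

In either case, Lemma~\ref{lem:FD} and \eqref{eq:reg} give part (ii). Part (i) follows for these instances.

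\xhdr{Infinite depth.}
Again $\bar\varphi=\varphi$. After an incorrect guess, the conditional loss is at most $\varphi\sqrt T+O(\ell^2)$, by \eqref{eq:commit} and Lemma~\ref{lem:exploit}. The excess over $\varphi\sqrt T$ contributes $O(\ell^2)e^{-\Omega(\ell^{0.1})}=o(1)$. So assume the guess is correct. Then $S,H,\cA$ are valid for $\theta$. With $\lambda=\lambda(\theta)$, continuity on the cell gives
\begin{equation}\label{eq:na}
n_a=(5+o(1))(1+v/b)^2\,\ell/G_\lambda(a)^2 .
\end{equation}

\emph{Check (a) passes.} Mark objects of the sub-instance by primes. Since $\cA\supseteq A^*$, the objects $v,F,J^*,L,H$ are unchanged. We have $P\subseteq P'$, so $h\le h'\le\max_{J^*}$, with equality throughout on $L$. Thus $f'\ge f$ with equality at $x^S(\theta)$, and $S$ remains admissible. All elements of $Y(S_i,H)$ and $Y(S_i,[d])$ are supported in $\cA$. By induction, $S'_i=S_i\cap\cA$, $I'_i=I_i$ and $J'_i=J_i$. So the depth remains infinite.

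\emph{Check (b) passes.} Let $\tilde\theta$ be plausible. The vector $\lambda$ is an optimal dual solution for $\theta_{\cA}$. By Lemma~\ref{lem:cells}(b), $\tilde\theta_{\cA}$ has an optimal dual solution $\tilde\lambda=\lambda+o(1)$. For $a\notin\cA$, the means in $\tilde\theta$ are within $2\sqrt{\ell/n_a}$ of the truth. By \eqref{eq:na} and $\|\lambda\|_1=v/b$,
\[ \tilde\lambda\cdot c_{\tilde\theta}(a)-r_{\tilde\theta}(a)\ge(1-2/\sqrt5)\,G_\lambda(a)-o(1)>0 . \]
So $\tilde\lambda$ is dual feasible for $\tilde\theta$. It is optimal, since its value is attained by the arms in $\cA$. Complementary slackness excludes every $a\notin\cA$ from $A^*(\tilde\theta)$.

\emph{Cost of exploration.} Let $p\in P$ be supported in $H$; such $p$ exist by \eqref{eq:pQ}. Claim~\ref{cl:cones}(a) gives $p\cdot m(a)=0$ on $\cA$. For the other arms, $p\cdot m(a)\le\kappa\bar G(a)$. Hence after Step 2, simultaneously for all such $p$,
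\[ p\cdot W\le\kappa\sum_{a\notin\cA}n_a\bar G(a)+O(\ell^{0.9})+\zeta\ell^{0.55}. \]
Claim~\ref{cl:trim} applies in Step 3, with $D=O(\ell^{1.1})$ and $|m_{\theta_1}(a)-m(a)|=O(\ell^{-0.4})$. So the starting point $U$ of $\mathtt{Exploit}$ satisfies
\[ \E(\max\nolimits_HU)_+\le\kappa\sum_{a\notin\cA}n_a\bar G(a)+O(\ell^{0.9}). \]
By Lemma~\ref{lem:exploit}, \eqref{eq:na} and $\cA\supseteq A^*$,
\[ \LOSS\le\varphi\sqrt T+5\kappa(1+v/b)^2\,\Psi\,\ell+o(\ell). \]
Lemma~\ref{lem:FD} gives $\LFD\ge\varphi\sqrt T-O(\sqrt\ell)$. Part (i) now follows from \eqref{eq:reg}. \qed

\section{Lower bound}\label{sec:LB}

Theorem~\ref{thm:main} cannot be combined with a good worst-case bound, even for $d=2$. Let $b=1/2$. In instance $\cI_\eps$, arm 1 has reward $1/2$ and consumes $1/2$ of the non-time resource, both deterministically. Arm 2 has a Bernoulli$(1/2+\eps)$ reward and an independent Bernoulli$(1/2)$ consumption. A null arm is also available.

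\begin{theorem}\label{thm:LB}
There is an absolute constant $c_0>0$ such that the following holds. If an algorithm has regret $R$ on $\cI_0$ at horizon $T$, and $R+1\le c_0\sqrt T$, then its regret on some $\cI_\eps$ is at least $c_0T/(R+1)$.
\end{theorem}

Thus logarithmic regret on every instance implies worst-case regret $\Omega(T/\log T)$. Conversely, any algorithm with $\tilde O(\sqrt T)$ worst-case regret, including the one analyzed in \cite{SS}, has regret $\tilde\Omega(\sqrt T)$ on the fixed instance $\cI_0$.

\begin{proof}
Let $N_t$ count the pulls of arm 2 up to round $t$. Let $X_t$ be their total consumption minus $N_t/2$. Both $X_t$ and $X_t^2-N_t/4$ are martingales.

On $\cI_0$ we have $\OPTFD=T/2$. If $M$ is the number of non-null pulls, then $R=\E[T-M]/2\ge0$. Since $M\le T$ and $M/2+X_\tau\le T/2+1$, we get $R\ge\E(X_\tau)_+-1$. Hence $\E|X_\tau|\le2(R+1)$.

Put $u=16(R+1)$ and $n=\lceil40u^2\rceil$. By Doob's inequality, $|X_t|$ reaches $u$ by time $\tau$ with probability at most $1/8$. Let $\nu$ be the earlier of this hitting time and $\tau$. Then $\E N_\nu=4\,\E X_\nu^2\le5u^2$, so $\Pr[N_\nu\ge n]\le1/8$. Therefore $\Pr[N_\tau\ge n]\le1/4$ on $\cI_0$.

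Let $\eps=1/(6\sqrt n)$. The event $\{N_\tau\ge n\}$ depends on the rewards of arm 2 only through their first $n$ draws. The KL divergence between their two laws is at most $4n\eps^2=1/9$. By Pinsker's inequality, the event has probability at most $1/2$ on $\cI_\eps$. So on $\cI_\eps$,
\[ \E[\REW]\le T/2+\eps(n+T/2). \]

If arm 2 is always played, then $T-\tau\le2(X_\tau)_+$, whose expectation is at most $\sqrt T/2$. Thus $\OPTFD\ge T/2+\eps T-\sqrt T/2$ on $\cI_\eps$. The regret there is at least
\[ \frac{T}{12\sqrt n}-\frac{\sqrt n}6-\frac{\sqrt T}2 . \]
Since $\sqrt n=\Theta(R+1)$, the theorem follows for small enough $c_0$.
\end{proof}

\section{Discussion: significance and novelty}

Against the best fixed distribution, no structural assumption is needed for logarithmic regret on a fixed instance with linear budgets. Some assumption does become necessary if the same algorithm must also be near-optimal in the worst case. Theorems~\ref{thm:main} and~\ref{thm:LB} separate these two requirements.

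The main new tool is the depth hierarchy. A fixed distribution has to buy its safety margin in advance, large enough for unlikely deviations. An adaptive algorithm can wait and buy only what the realized deviation calls for. At finite depth this saving pays for all exploration. At infinite depth the arms that create the margin are nearly free to explore.

Our result has limits. Unlike the bound in \cite{SS}, it is asymptotic, and its lower-order terms depend on the instance in a way we have not made explicit. The algorithm uses a partition whose existence we prove without computing it, so we make no claim of computational efficiency. We also do not claim that the leading constant is optimal, or that the bound extends to the best dynamic policy.

\appendix

\section{Gaussian approximation: proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

Let $X$ be the distribution. Put
\[ N=\big\lfloor(B-3\sqrt{T\ell})/\max c(X)\big\rfloor,\qquad n=NX,\qquad \mu=m(n). \]
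Since $\max c(X)\in[b,1]$, we have $N=\Theta(T)$ and $N<T$, and $\max c(n)$ is as claimed.

Let sampling continue for all $T$ rounds. By Hoeffding's inequality, w.h.p.\ every cumulative consumption stays within $2\sqrt{T\ell}$ of its mean. In that event $N<\tau\le N+O(\sqrt{T\ell})$.

Write $W_N=\mu+\xi$, and let $j$ index a largest coordinate of $W_N$. We have $\max\mu\ge0$, because $p\cdot\mu\ge0$ for $p\in P$. So $\mu_j\ge\max\mu-2|\xi|\ge-2|\xi|$. After round $N$, coordinate $j$ has drift $\mu_j/N$ per round. Optional stopping between $N$ and $\max(\tau,N)$ gives
\[ \LOSS\ge\E\max W_N-O(\sqrt{T\ell})\,\E|\xi|/N-o(1)\ge\E\max W_N-O(\sqrt\ell). \]
By the Gaussian coupling, $\E\max W_N\ge\E\max(\mu+Z^\circ)-O(\sqrt\ell)$, where $Z^\circ$ is a centered Gaussian with covariance $\sum_an_a\Gamma_a-\mu\mu^\top/N$.

Finally, $Z(n)$ has the law of $Z^\circ+\gamma\mu$, where $\gamma$ is an independent centered Gaussian with variance $1/N$. Write
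\[ \mu+Z^\circ+\gamma\mu=(1+\gamma)(\mu+Z^\circ)-\gamma Z^\circ . \]
The event $\gamma<-1$ makes an exponentially small contribution to the expectations, and $\E|\gamma Z^\circ|=O(1)$. Hence $\Phi(n)\le\E\max(\mu+Z^\circ)+O(1)$. All constants are uniform in $X$. \qed

\section{The partition: proof of Lemma~\ref{lem:cells}}\label{app:cells}

Call a set or function \emph{definable} if it is first-order definable, with real parameters, in $\R_{\mathrm{an},\exp}$, the real field with restricted analytic functions and the exponential. Semialgebraic and globally subanalytic functions are definable, and so is the logarithm. We use these published facts.
\begin{enumerate}
\item The structure $\R_{\mathrm{an},\exp}$ is o-minimal \cite{vdDM}. Consequently, every definable family of nonempty sets has a definable selection \cite[Ch.~6]{vdD}.
\item Given finitely many definable sets and functions, there is a partition into finitely many locally closed definable cells, compatible with those sets and the functions' domains, such that each function is $C^1$ on each cell in its domain \cite[Ch.~3 and 7]{vdD}. Here $C^1$ means that the function extends to a $C^1$ function on an open neighborhood of the cell. In particular, it is locally Lipschitz on the cell.
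\item Suppose $q(s,u)$ is globally subanalytic, for instance semialgebraic, and is integrable in $u$ for every $s$. Then $\int q(s,u)\,du$ is a finite sum of products of globally subanalytic functions of $s$ and logarithms of positive such functions (\cite{CLR}; see also \cite[Theorem 1.3]{CM}). In particular, it is definable.
\end{enumerate}

The parameters with $v=0$ form a compact set, which we take as one cell. On the rest, $v$, $m$, $\Gamma_a$, $F$, $\Lambda$, $P$ and $h$ are semialgebraic in $\theta$. So are the conditions that determine $A(S,J)$, $I(S,J)$, the twin classes, the leading classes, the sets $S_i$ and the depths.

By positive homogeneity of $h$ and polar coordinates, $f(y)$ is a constant depending only on $d$ times
\[ \int_{\|u\|_2\le1}h\Big(\big(\textstyle\sum_ay_a\Gamma_a\big)^{1/2}u\Big)\,du . \]
By Fact 3, $f$ is definable jointly in $(\theta,y)$. The same holds for $\E\max_JZ(y)$, for each $J$. Hence admissibility is a definable condition.

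Every object in part (b) exists. In particular, $y^{S,J}$ is obtained by adding finitely many elements of the cone and scaling. By Fact 1, all of these objects can be selected definably. The vertices of $\Lambda$ are listed with repetitions, so that their number is fixed.

When $k(S)\ge1$ we select $x^S$ in a specific way. For each pair $(S,J)$, consider the sub-instance with arm set $S$. Let $\chi_{S,J}(\theta_S)$ be a definable selection of a point with support $S$ that minimizes $\E\max_JZ(x)$ over the optimal solutions of this sub-instance, wherever such a point exists. Put $x^S(\theta)=\chi_{S,J^*}(\theta_S)$.

This choice is valid. Since $S$ is admissible, the sub-instance has the same value $v$, and its optimal solutions are the points of $F$ supported in $S$. At such points $Z(x)\in L$, so $\E\max_{J^*}Z(x)=f(x)$.

Apply Fact 2 to each $\chi_{S,J}$. Then apply it in the full parameter space to the selections in (b), to the sets on which the data in (a) take given values, and to the preimages under $\theta\mapsto\theta_S$ of the cells just obtained. This gives (a) and (b). Part (c) holds because $\chi_{S,J^*}$ is locally Lipschitz on each of its cells. Finally, a locally closed subset of Euclidean space is a countable union of compact sets. \qed

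\end{document}
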